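\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Polling systems with greedy routing in a random environment: recurrence and tails of busy periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study polling systems whose parameters are drawn afresh at every visit and whose server moves instantly to the longest neighbouring queue. The parameters are assumed to be uniformly elliptic and to have sufficiently continuous distributions. We prove that the busy period is almost surely finite if and only if a Lyapunov exponent $\alpha$ of the fluid model is nonpositive. If $\alpha<0$, the fluid model has a finite moment index $\kappa$, and the service mechanism has bounded moments of some order above $\max(2,\kappa)$, then the tail of the busy period is asymptotic to $Cy^{-\kappa}(\log y)^d$ for an integer $d\ge0$. An example with three stations shows that $d$ can be positive.
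\end{abstract}

\section{Polling systems with greedy routing}\label{SecModel}

One server attends $m\ge2$ stations with unlimited waiting room. The stations are the vertices of a strongly connected directed graph without loops. We write $N(i)$ for the set of out-neighbours of $i$ and give each edge a weight $\omega_{ij}>0$. Switching takes no time. Vectors are rows, $|x|=\sum_j|x_j|$, the unit vectors are $e_j$, and inequalities between vectors hold coordinatewise. Two rules govern the system.

\medskip
\textbf{Service rule.} At the start of each visit to station $i$, a \emph{regime} is drawn, independently of the past, from a law depending only on $i$. A regime is a distribution of a pair $(\xi,\varphi)\in\N_0^m\times[0,\infty)$. During the visit, each customer initially present at $i$ is replaced by $\xi_j$ customers at station $j$, $1\le j\le m$, and yields $\varphi$ units of a \emph{final product}. Given the regime, the pairs of different customers are independent. Their conditional means are denoted by $h=(h_1,\dots,h_m)$ and $c$.

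\medskip
\textbf{Routing rule.} If a visit to $i$ ends with queue lengths $z\ne0$, the server moves to a station $j\in N(i)$ maximizing $\omega_{ij}z_j$. Ties are broken uniformly at random.

\medskip
With equal weights, the complete graph gives \emph{greedy} routing, a general graph gives \emph{local greedy} routing, and a directed cycle gives cyclic routing. Let $\Phi$ be the final product accumulated in a busy period started by one customer. If $\varphi$ is the time spent on replacing a customer, $\Phi$ is the length of the busy period.

We impose the following conditions at every station $i$.
\begin{itemize}
\item[P1.] There are constants $D<\infty$ and $p>2$ such that, almost surely, $c\ge1/D$, $h_j\ge1/D$ for $j\ne i$, and the $p$-th moment of $|\xi|+\varphi$ given the regime is at most $D$.
\item[P2.] For distinct $j,k\in N(i)$, the distribution function of $\omega_{ij}h_j-\omega_{ik}h_k$ is H\"older continuous.
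\item[P3.] For almost every value of $h$, each neighbourhood of this value contains a point $\tilde h$ of the support of the law of $h$ with $\tilde h\ge(1+\varepsilon)h$ for some $\varepsilon>0$.
\item[P4.] The vector $\xi$ takes values in a set $S_i$, equal to either $\N_0^m$ or $\{z\in\N_0^m:z_i=0\}$. With positive probability the regime charges every point of $S_i$.
\end{itemize}
Condition P2 makes near ties unlikely, P3 is a nonlattice condition, and P4 gives irreducibility.

The \emph{fluid model} replaces $\xi$ and $\varphi$ by $h$ and $c$. A visit to $i$ then changes the content $x\in\R_+^m$ of the queues to $x-x_ie_i+x_ih$, and the routing rule selects the next station. Let $X_n$ be the content after $n$ visits, and put
\begin{equation}\label{point}
\alpha=\sup_x\limsup_{n\to\infty}\frac1n\E_x\log|X_n|,\qquad
s(\theta)=\sup_x\limsup_{n\to\infty}\bigl(\E_x|X_n|^\theta\bigr)^{1/n}.
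\end{equation}
The suprema run over all initial stations $i$ and contents $x$ with $x_i>0$.

Our aim is to prove, under P1--P4, that the busy period ends almost surely if and only if $\alpha\le0$, and that
\[
\PP(\Phi>y)\sim Cy^{-\kappa}(\log y)^d,\qquad y\to\infty,
\]
whenever $\alpha<0$ and $s(\kappa)=1$ for some $\kappa\in(0,p)$. The integer $d\ge0$ is determined by the fluid model. We first check the conditions for two standard classes of systems.

\begin{example}\label{Ex1}
(The model of \cite{MMPP08} with our routing rule.) Arrivals are Poisson with fixed rates $\lambda_j>0$ and service is exhaustive. A regime at station $i$ consists of an exponential service rate $\mu\in(\lambda_i+\varepsilon_0,M_0)$, where $\varepsilon_0>0$ and $M_0<\infty$ are fixed, and of probabilities $\gamma_j$, $j\ne i$, of sending a served customer to $j$. Assume that either

(a) $(\mu,\gamma)$ has a bounded density, or

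(b) there is no feedback, $\mu$ has a bounded density, and the numbers $\omega_{ij}\lambda_j$, $j\in N(i)$, are distinct.
\end{example}

Here each customer starts an $M/M/1$ busy period, so $h_i=0$ and
\[
c=\frac1{\mu-\lambda_i},\qquad h_j=\frac{\lambda_j+\mu\gamma_j}{\mu-\lambda_i}\quad(j\ne i).
\]
Condition P1 holds for every $p$, and P4 holds with $S_i=\{z_i=0\}$. The variables in P2 have bounded densities. Given $\gamma$, the rate $\mu$ has no atoms and each $h_j$, $j\neq i$, is continuous and strictly decreasing in $\mu$. This gives P3.

\begin{example}\label{Ex2}
(Compare \cite{V09}.) A regime consists of Poisson arrival rates $\lambda_j$, feedback probabilities $\gamma_j$ with sum less than one, a service time distribution with mean $b$, and a choice of gated or exhaustive service. Assume that the rates and $b$ lie in a fixed compact subset of $(0,\infty)$, and that the service times have uniformly bounded moments of order $p>2$. Under exhaustive service at $i$, let $1-\gamma_i-\lambda_ib$ be bounded below by a positive constant. Finally, let the vector of rates have a uniformly bounded density given the other parameters.
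\end{example}

For gated service $h_j=\gamma_j+\lambda_jb$. For exhaustive service $h_i=0$ and $h_j=(\gamma_j+\lambda_jb)/(1-\gamma_i-\lambda_ib)$ for $j\ne i$. Conditions P1, P2 and P4 follow as before, and P3 follows from the Lebesgue density theorem.

The service rule is the branching property of Resing \cite{Res} with random parameters. Polling systems with regenerated parameters were introduced by MacPhee, Menshikov, Petritis and Popov \cite{MMPP07,MMPP08}. For cyclic routing, \cite{MMPP08} decides recurrence when $\alpha\ne0$ and finds the critical order of the moments of the emptying time. Vatutin \cite{V09,V10} obtained the asymptotics $\PP(\Phi>y)\sim Cy^{-\kappa}$. He represented the cyclic system as a multitype branching process in a random environment and used Kesten's theorem \cite{Kes} together with the method of \cite{KKS}. His results allow unbounded means and dependent regimes within a cycle, so they are not contained in ours.

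Greedy and local greedy routing are named in \cite[Section 1.3]{MMPP08} as cases which the methods of that paper do not handle, and \cite{V09} notes the lack of a general theory of state-dependent systems. The obstacle is that the route depends discontinuously on the queues. The mean matrices are no longer independent, the families of different customers interact, and additional customers may shorten the busy period. For fixed parameters, stability under state-dependent routing was studied by Foss and Last \cite{FL}, and the routes of a transient three-station system were studied in \cite{MMPV}.

We show that $w\mapsto\E\Phi^w$ continues meromorphically across the line $\operatorname{Re}w=\kappa$. Each visit contracts the directions of the fluid model, and P2 compensates for the discontinuities of the route. The chain of directions may be reducible although the queueing process is irreducible. This is the source of the logarithm.

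Several ingredients are borrowed. Comparing $\Phi^w$ with its shift by one step is Goldie's idea \cite{Gol}. Transfer operators and Mellin transforms were applied to linear recursions by Guivarc'h and Le Page \cite{GL}. Chains of directions were used for the stability of threshold time series in \cite{CP}, and for the tails of asymptotically linear recursions on the line in \cite{ABB}. Our Lyapunov function for $\alpha=0$ is of Lamperti's type \cite{Lam}. Logarithmic corrections are known for linear recursions with triangular matrices \cite{DZ,DM}.

Section \ref{SecChain} introduces a class of Markov chains with final product, and Section \ref{SecLim} states the limit theorems for it. Section \ref{SecAux} lists the analytic results we need. Sections \ref{SecFluid} and \ref{SecProd} study the fluid model and the final product, and Section \ref{SecProof} proves the limit theorems. Section \ref{SecPoll} applies them to polling systems and constructs a system with $d\ge1$.

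\section{Piecewise linear Markov chains with final product}\label{SecChain}

Let $\mathbb A$ be a finite set of \emph{modes}. With each $a\in\mathbb A$ we associate an index $i(a)\in\{1,\dots,m\}$, a law $\mu_a$ of a pair $(h,c)\in\R_+^m\times\R_+$, and a Borel map $R_a:\R_+^m\setminus\{0\}\to\mathbb A$ which is constant on rays. Let $H$ be the identity matrix with row $i(a)$ replaced by $h$. A mode may record the service discipline as well as the position of the server.

A state is a pair $(a,x)$. We usually write just $x$ and put $x_*=x_{i(a)}$. Norms, differences and multiples of states refer to the vector component. Let $\X$ be a nonempty closed subset of $\mathbb A\times(\R_+^m\setminus\{0\})$ which is invariant under multiplication by positive numbers, and let $\Sp=\{x\in\X:|x|=1\}$.

\begin{definition}
A fluid chain $X_n$ on $\X$ moves from $(a,x)$ to $(R_a(xH),xH)$ and yields the final product $x_*c$, where $(h,c)$ is drawn from $\mu_a$ independently of the past. For some $D\ge1$ and $\beta\in(0,1]$ we require:
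\begin{itemize}
\item[F1.] Almost surely $1/D\le c\le D$, $h_j\le D$ for all $j$, and $h_j\ge1/D$ for $j\ne i(a)$. We have $x_*\ge|x|/D$ on $\X$, and the chain stays in $\X$ almost surely.
\item[F2.] For $(a,x)\in\Sp$ and $\delta>0$, the probability that $R_a$ is not constant on the $\delta$-neighbourhood of $xH$ is at most $D\delta^\beta$.
\item[F3.] Under every $\mu_a$ the vector $h$ has property P3.
\end{itemize}
\end{definition}

Next let $E\subset\mathbb A\times(\N_0^m\setminus\{0\})$. Consider states $Z_n\in E\cup\{0\}$ and final products $\Delta_n\ge0$ such that the law of $(Z_{n+1},\Delta_n)$ given the past depends only on $Z_n$. The state $0$ is absorbing, has no mode and yields nothing.

\begin{definition}
We call $Z_n$ a piecewise linear chain with underlying fluid chain $X_n$ if the following hold for some $p>2$.
\begin{itemize}
\item[Z1.] The set $E$ is invariant under multiplication by positive integers, and the positive multiples of its points form a dense subset of $\X$. All states of $E$ communicate, and $0$ is accessible from them.
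\item[Z2.] One step from $(a,z)\in E$ can be coupled with a pair $(h,c)$ of law $\mu_a$ so that
\begin{gather*}
\E|Z_1-zH|^p+\E|\Delta_0-z_*c|^p\le D|z|^{p/2},\\
\PP\bigl(Z_1\text{ does not have mode }R_a(zH)\bigr)\le D|z|^{-\beta}.
\end{gather*}
\end{itemize}
\end{definition}

Put $\Phi_n=\sum_{l\ge n}\Delta_l$ and $\Phi=\Phi_0$. The corresponding sums for the fluid chain are $\Psi_n$ and $\Psi$.

\section{Limit theorems for piecewise linear chains}\label{SecLim}

For a fluid chain define
\begin{equation}\label{unif}
\begin{gathered}
s_n(\theta)=\sup_{x\in\Sp}\E_x|X_n|^\theta,\qquad s(\theta)=\lim_{n\to\infty}s_n(\theta)^{1/n},\\
\alpha=\lim_{n\to\infty}\frac1n\sup_{x\in\Sp}\E_x\log|X_n|.
\end{gathered}
\end{equation}
We check in Section \ref{SecPoll} that this agrees with (\ref{point}) for polling systems. By F1 the increments of $\log|X_n|$ are bounded. The limits exist by subadditivity, and $\log s$ is finite and convex with $s(0)=1$. If $\alpha<0$, then $s_n(\theta)<1$ for some $n$ and all small $\theta>0$. In that case $s$ takes the value $1$ at no more than one point $\kappa>0$, and $s<1$ on $(0,\kappa)$. If there is no such point, $s<1$ on $(0,\infty)$.

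\begin{theorem}\label{Trec}
Let a piecewise linear chain start at $z\in E$. If $\alpha\le0$, it is absorbed at $0$ almost surely. If $\alpha>0$, then $\PP_z(\Phi=\infty)>0$.
\end{theorem}

\begin{theorem}\label{Ttail}
Suppose that a piecewise linear chain has $\alpha<0$ and $s(\kappa)=1$ for some $\kappa\in(0,p)$. Then $s_n(\kappa)\asymp n^d$ for an integer $d\ge0$, and for every $z\in E$
\[
\PP_z(\Phi>y)\sim C(z)\,y^{-\kappa}(\log y)^d,\qquad y\to\infty,
\]
with $C(z)\in(0,\infty)$.
\end{theorem}

\section{Auxiliary results}\label{SecAux}

\begin{theorem}[Hennion \cite{Hen}]\label{THen}
Let $L$ be a bounded operator on a Banach space whose unit ball is totally bounded for a second norm $\|\cdot\|'$. Suppose that $\|L^nf\|\le r_n\|f\|+K_n\|f\|'$ for all $n$ and $f$. Then the essential spectral radius of $L$ is at most $\liminf r_n^{1/n}$.
\end{theorem}

When $|\lambda|$ exceeds the essential spectral radius, $\lambda-L$ is a Fredholm operator of index zero. The spectrum in that region consists of isolated eigenvalues, which are poles of the resolvent.

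\begin{theorem}[{\cite[Section XI.8]{GGK}}]\label{TFred}
An analytic family of Fredholm operators on a connected open subset of $\mathbb C$ which is invertible at one point has a meromorphic inverse.
\end{theorem}

\begin{theorem}[Delange \cite{Del}]\label{TDel}
Let $J\ge0$ be nondecreasing on $[0,\infty)$, and let $\int_0^\infty e^{-ut}J(t)\,dt$ converge for $\operatorname{Re}u>1$. Suppose that this transform extends analytically to each point $u\ne1$ of the line $\operatorname{Re}u=1$, and has at $u=1$ a pole with leading term $C(u-1)^{-d-1}$, $C>0$. Then $J(t)\sim Ct^de^t/d!$ as $t\to\infty$.
\end{theorem}

We also use a consequence of Cauchy's estimates. A family of functions which is pointwise analytic in a parameter, and locally bounded in a H\"older or weighted supremum norm, is analytic in that norm. The same holds for families of operators with values in such spaces.

Below, $w=\sigma+\mathrm i\tau$ is a complex exponent. The letter $K$ denotes finite constants which may change from line to line. They may depend on $w$, but are locally bounded in $w$.

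\section{Properties of the underlying fluid chain}\label{SecFluid}

This section uses only F1--F3. Let $\Pi_n$ be the product of the first $n$ matrices used by the chain started at $x$, so that $X_n=x\Pi_n$.

\begin{lemma}\label{Lcon}
There is $\rho\in(0,1)$ such that, for $x\in\Sp$, $v\in\R^m$ and $n\ge1$, one can find a random number $t_n$ with
\[
|t_n|\le K|v|,\qquad |v\Pi_n-t_nX_n|\le K\rho^n|v|\,|X_n|.
\]
If $v\ge tx$, one can also arrange that $t_n\ge t$.
\end{lemma}

\begin{proof}
By F1 we have $-K|v|X_1\le v\Pi_1\le K|v|X_1$. If $v\ge tx$, we also have $v\Pi_1\ge tX_1$. Moreover, with $\vartheta=1/(1+D^2)$,
\begin{equation}\label{row}
y_*h\ge\vartheta\,yH,\qquad y\in\X.
\end{equation}
Suppose that $t'y\le u\le t''y$, and put $r=u_*/y_*\in[t',t'']$. Then
\[
(u-t'y)H\ge(r-t')y_*h\ge\vartheta(r-t')\,yH,
\]
and likewise $(t''y-u)H\ge\vartheta(t''-r)\,yH$. Each step therefore replaces $[t',t'']$ by a subinterval whose length is smaller by the factor $\rho=1-\vartheta$. Take $t_n$ in the interval obtained at time $n$.
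\end{proof}

Let $\tilde x=x+v\in\X$ have the same mode as $x\in\Sp$, with $|v|$ smaller than a suitable constant. Run chains $X$ and $\tilde X$ from these points with the same pairs $(h,c)$, until the first time $T$ at which their modes differ. On $\{T>n\}$ the vector $\tilde X_n/(1+t_n)$ is within $K\rho^n|v||X_n|$ of $X_n$; here $t_0=0$. Since $R_a$ is constant on rays, F2 gives
\begin{equation}\label{split}
\PP(T=n+1\mid\text{the first $n$ steps})\le K(\rho^n|v|)^\beta.
\end{equation}

For $\eta\in(0,\beta]$, let $\B_\eta$ be the space of complex functions on $\Sp$ with finite norm
\[
\|f\|=\|f\|_\infty+\sup\frac{|f(x)-f(\tilde x)|}{|x-\tilde x|^\eta},
\]
where the supremum is over distinct points of the same mode. Given $w$, we extend $f$ to $\X$ \emph{with degree $w$} by $f(tx)=t^wf(x)$, and put $L_wf(x)=\E_xf(X_1)$. Lemma \ref{Lcon} shows that, on $\{T>n\}$,
\begin{equation}\label{phase}
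\bigl|f(\tilde X_n)-(1+t_n)^wf(X_n)\bigr|\le K\|f\|(\rho^n|v|)^\eta|X_n|^\sigma.
\end{equation}

\begin{lemma}\label{Lqc}
The operators $L_w$ on $\B_\eta$ are bounded and analytic in $w$. The essential spectral radius of $L_w$ is at most $\rho^\eta s(\sigma)$. Its spectral radius is at most $s(\sigma)$, with equality for real $w$.
\end{lemma}

\begin{proof}
We compare $L_w^nf$ at nearby points $x$ and $x+v$ of $\Sp$. On $\{T>n\}$ we use (\ref{phase}) and $|(1+t_n)^w-1|\le K|v|$. The event $\{T\le n\}$ has probability at most $K|v|^\beta$ by (\ref{split}), and both values of $f$ are at most $K^n\|f\|_\infty$ in modulus. For distant points the latter bound alone suffices. Hence
\[
\|L_w^nf\|\le K\rho^{\eta n}s_n(\sigma)\|f\|+K^n\|f\|_\infty.
\]
This gives boundedness and analyticity. Theorem \ref{THen} and the Arzel\`a--Ascoli theorem bound the essential spectral radius. Every eigenvalue has modulus at most $s(\sigma)$, because $\|L_w^nf\|_\infty\le s_n(\sigma)\|f\|_\infty$. Finally, $\|L_\sigma^n1\|_\infty=s_n(\sigma)$.
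\end{proof}

Call a set $\A\subset\X$ \emph{invariant} if $\PP_x(X_1\in\A)=1$ for all $x\in\A$. The next lemma is the only place where F3 is used.

\begin{lemma}\label{Llat}
Let $s(\sigma)=1$ and $\tau\ne0$, and extend $f\in\B_\eta$ with degree $w$. If $f=L_wf$ is real and nonnegative on a closed invariant set $\A$, then $f=0$ on $\A$.
\end{lemma}

\begin{proof}
Suppose that $f(x)>0$ for some $(a,x)\in\A$. Then $f(X_1)>0$ with positive probability. By F2 and F3 we can fix a value of $h$ having the property in P3, such that $y=xH$ lies in $\A$, $f(y)>0$, and $R_a$ is constant near $y$. Since $\A$ is closed, it contains $y+x_*(\tilde h-h)$, with the mode of $y$, for every point $\tilde h$ of the support close enough to $h$. By P3 and (\ref{row}), we thus find points $y+v\in\A$ with $|v|$ arbitrarily small and $v\ge ty$ for some $t=t(v)>0$.

Couple the chains started at $y$ and $y+v$ as above. Both stay in $\A$, so $f(X_n)$ and $f(\tilde X_n)$ are nonnegative. We have $t\le t_n\le K|v|$. For small $|v|$, it follows that $|\operatorname{Im}(1+t_n)^w|$ is bounded below by a positive constant independent of $n$. Taking imaginary parts in (\ref{phase}) gives
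\[
\E[f(X_n);T>n]=O\bigl(\rho^{\eta n}s_n(\sigma)\bigr)\to0.
\]
Since $f(X_n)$ is a martingale, optional stopping and (\ref{split}) now yield
\[
f(y)=\sum_{n\ge0}\E[f(X_{n+1});T=n+1]\le K\sum_{n\ge0}s_n(\sigma)(\rho^n|v|)^\beta\le K|v|^\beta.
\]
The constant does not depend on $v$, which contradicts $f(y)>0$.
\end{proof}

For the rest of this section let $\alpha<0$, $\kappa>0$ and $s(\kappa)=1$.

\begin{lemma}\label{Linv}
If $\sigma=\kappa$ and $\tau\ne0$, then $I-L_w$ is invertible on $\B_\eta$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lqc} it suffices to prove injectivity. Suppose that $L_wf=f\ne0$, and let $U=\{x\in\Sp:f(x)\ne0\}$. Clearly $L_\kappa^n|f|\ge|f|$. We first find a point of $U$ at which equality holds for all $n$.

Fix $x_0\in U$. For $\lambda>1$ define a positive functional on $\B_{\eta/2}$ by
\[
\Lambda_\lambda(g)=\sum_{n\ge0}\lambda^{-n}L_\kappa^ng(x_0).
\]
By Lemma \ref{Lqc} it is meromorphic at $\lambda=1$. Let $\mathcal J$ consist of the real functions in $\B_{\eta/2}$ with compact support in $U$. Let $r\ge0$ be the largest order of the pole of $\Lambda_\lambda(g)$ for $g\in\mathcal J$. The functions $g_\varepsilon=(|f|-\varepsilon)^+$ belong to $\mathcal J$ and converge to $|f|$ in $\B_{\eta/2}$ as $\varepsilon\downarrow0$. Thus $\Lambda_\lambda(|f|)$ has a pole of order at most $r$. Since $\Lambda_\lambda(|f|)\ge|f(x_0)|/(\lambda-1)$, we have $r\ge1$.

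The limit $\nu(g)=\lim_{\lambda\downarrow1}(\lambda-1)^r\Lambda_\lambda(g)$ is a nonzero positive functional on $\mathcal J$. It is given by a Radon measure on $U$, and $\nu(|f|)<\infty$ by monotone convergence. For $\chi\in\mathcal J$ with $0\le\chi\le1$,
\[
\nu(\chi L_\kappa^ng_\varepsilon)\le\lim_{\lambda\downarrow1}(\lambda-1)^r\Lambda_\lambda(L_\kappa^ng_\varepsilon)=\nu(g_\varepsilon).
\]
Letting $\chi\uparrow1$ on $U$ and $\varepsilon\downarrow0$ gives $\nu(L_\kappa^n|f|)\le\nu(|f|)$. So $\nu$-almost every point $x\in U$ has the required property. After multiplying $f$ by a constant, we may assume that $f(x)>0$ at one such point.

The set $\A=\{y\in\X:L_\kappa^n|f|(y)=f(y)\text{ for all }n\ge0\}$ is closed and contains $x$. For $y\in\A$, the nonnegative variables $L_\kappa^n|f|(X_1)-\operatorname{Re}f(X_1)$ have mean zero under $\PP_y$. Hence $\A$ is invariant, and Lemma \ref{Llat} gives a contradiction.
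\end{proof}

\begin{lemma}\label{Ld}
There is an integer $d\ge0$ such that $s_n(\kappa)\asymp n^d$, $\E_x|X_n|^\kappa\asymp n^d$ for some $x\in\Sp$, and
\begin{equation}\label{green}
\sup_{x\in\Sp}\sum_{n\ge0}\E_x|X_n|^\theta\asymp(\kappa-\theta)^{-d-1},\qquad\theta\uparrow\kappa.
\end{equation}
\end{lemma}

\begin{proof}
The spectrum of $L_\kappa$ on the unit circle is a nonempty finite set of poles of the resolvent. For $|\lambda|>1$, positivity gives
\[
|(\lambda-L_\kappa)^{-1}f|\le\|f\|_\infty(|\lambda|-L_\kappa)^{-1}1.
\]
Thus $1$ is a pole of the largest order, say $d+1$, and
\begin{equation}\label{res}
\|(\lambda-L_\kappa)^{-1}1\|_\infty\asymp(\lambda-1)^{-d-1},\qquad\lambda\downarrow1.
\end{equation}
The spectral decomposition gives $s_n(\kappa)=O(n^d)$. Choose $f$ with $(L_\kappa-I)^{d+1}f=0$ and $(L_\kappa-I)^df(x)\ne0$ for some $x$. Then $|L_\kappa^nf(x)|\asymp n^d$, which gives the matching lower bound at $x$.

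Since $|X_n|\le K^n$, we have $|X_n|^\theta\ge K^{-n(\kappa-\theta)}|X_n|^\kappa$. The lower bound in (\ref{green}) therefore follows from (\ref{res}). For the upper bound put $u=2(\kappa-\theta)/\kappa$. As $s(\kappa/2)<1$, H\"older's inequality gives, for a fixed $r<1$,
\[
s_n(\theta)\le s_n(\kappa)^{1-u}s_n(\kappa/2)^u\le K(n+1)^dr^{un}.
\]
It remains to sum over $n$.
\end{proof}

\section{Estimates for the accumulated final product}\label{SecProd}

We now compare a piecewise linear chain with its fluid chain. By Z2,
\begin{equation}\label{crude}
\E_z(|Z_1|+\Delta_0)^p\le K|z|^p,\qquad\E_z|Z_n|^p\le K^n|z|^p.
\end{equation}

\begin{lemma}\label{Lcoup}
There are $c_1,\beta_1>0$ with the following property. Let $X$ start at $x\in\X$, let $\delta\in(0,1]$, and let $Y$ be either

(a) the fluid chain started at a point $\tilde x$ of the same mode with $|\tilde x-x|=\delta|x|$, or

(b) the chain $Z$ started at $x$, where $x\in E$ and $\delta=1/|x|$.

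\noindent
The chains can be coupled so that the following holds outside an event of probability $K\delta^{\beta_1}$. Up to time $N=\lfloor c_1\log(1/\delta)\rfloor$ their modes agree, and their positions and accumulated final products differ by at most $K\delta^{\beta_1}|x|$.
\end{lemma}

\begin{proof}
We may assume that $\delta$ is small. Use the same pairs $(h,c)$ until the modes differ. Call a step regular if the modes agree after it and, in case (b), both differences in the first line of Z2 are at most $\delta^{1/4}|x|$.

After $n$ regular steps, the positions and accumulated products differ by at most $K^n\delta^{1/4}|x|$, while $K^{-n}|x|\le|X_n|\le K^n|x|$. If $c_1$ is small, it follows that $|Y_n|\asymp|X_n|$ for $n\le N$. By Z2, Chebyshev's inequality and F2, the next step is then irregular with conditional probability at most $K^{n+1}\delta^{\beta/4}$, for a larger $K$. Sum over $n<N$ and decrease $c_1$ if necessary.
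\end{proof}

Let $Pf(z)=\E_zf(Z_1)$, where $f(0)=0$ unless stated otherwise. Fix $p_0\in(0,p)$ and $\eta$. There is $\eta_1\in(0,1)$ such that, for $-1\le\sigma\le p_0$ and $f\in\B_\eta$ extended with degree $w$,
\begin{equation}\label{onestep}
|Pf(z)-L_wf(z)|\le K\|f\|\,|z|^{\max(\sigma,0)-\eta_1},\qquad z\in E.
\end{equation}
To see this, apply Lemma \ref{Lcoup}(b) to the first step. Outside the exceptional event use the H\"older continuity of $f$. On that event use H\"older's inequality and (\ref{crude}) if $\sigma>0$, and the boundedness of $f(Z_1)$ and $f(X_1)$ if $\sigma\le0$.

\begin{lemma}\label{Lmom}
If $0<\theta<p$ and $s(\theta)<1$, then there is $r<1$ such that
\[
\E_z|Z_n|^\theta+\E_z\Phi_n^\theta\le Kr^n|z|^\theta,\qquad
\E_x|X_n|^\theta+\E_x\Psi_n^\theta\le Kr^n|x|^\theta.
\]
\end{lemma}

\begin{proof}
The bound for $X_n$ follows from (\ref{unif}). Choose $n_0$ with $s_{n_0}(\theta)\le1/4$. By Lemma \ref{Lcoup} and the uniform integrability given by (\ref{crude}), we have $\E_z|Z_{n_0}|^\theta\le|z|^\theta/2$ outside a finite set. Iterating, we find $K_0$ such that
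\[
\E_z|Z_{ln_0}|^\theta\le|z|^\theta/2+K_0,\qquad l\ge1,\ z\in E.
\]
By Z1 there are $l$ and $\varepsilon>0$ such that $\PP_z(Z_{ln_0}=0)\ge\varepsilon$ whenever $|z|^\theta\le4K_0$. Put $V(z)=|z|^\theta+K_0/\varepsilon$ on $E$ and $V(0)=0$. Then
\[
P^{ln_0}V(z)\le V(z)-|z|^\theta/4\le r_0V(z)
\]
for some $r_0<1$. Together with (\ref{crude}), this proves the bound for $Z_n$. The bounds for $\Phi_n$ and $\Psi_n$ follow by summation, using subadditivity if $\theta\le1$ and Minkowski's inequality if $\theta>1$.
\end{proof}

\begin{lemma}\label{Ldiff}
Under the assumptions of Theorem \ref{Ttail}, let $b=\frac12\min(1,\kappa,p-\kappa)$. In the strip $|\sigma-\kappa|<b/2$ the functions
\[
g_w(z)=\E_z[\Phi^w-\Phi_1^w],\qquad f_w(x)=\E_x[\Psi^w-\Psi_1^w]
\]
are finite and analytic in $w$. There is $\eta\in(0,\beta]$ such that $f_w$ is locally bounded in $\B_\eta$ and
\[
|g_w(z)-f_w(z)|\le K|z|^{\sigma-\eta},\qquad z\in E.
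\]
\end{lemma}

\begin{proof}
In the strip we have $\sigma>b$ and
\begin{equation}\label{elem}
|y^w-u^w|\le K(y-u)^by^{\sigma-b},\qquad0\le u\le y.
\end{equation}
Choose $q>1$ with $q(\kappa-b/2)<\kappa$ and $q(\kappa+b/2)<p$. Condition on the first step, and apply Lemma \ref{Lmom} to $\Phi_1$. By (\ref{elem}) and (\ref{crude}),
\begin{equation}\label{Lq}
\E_z|\Phi^w-\Phi_1^w|^q\le K\E_z(\Delta_0+|Z_1|)^{q\sigma}\le K|z|^{q\sigma}.
\end{equation}
The same estimate holds for the fluid chain. This gives finiteness and, by Morera's theorem, analyticity.

Now take either coupling of Lemma \ref{Lcoup}, with $\delta$ small, and divide all final products by $|x|$. By Lemma \ref{Lmom}, the amounts produced after time $N$ have moments of order $\kappa/2$ at most $Kr^N$, and $r^N$ is of the order of a positive power of $\delta$. Hence there is $\beta_2>0$ such that, outside an event of probability $K\delta^{\beta_2}$, the total products of the two chains differ by at most $K\delta^{\beta_2}$. The same holds for their products after the first step.

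For any $\beta_3>0$, all four quantities are at most $\delta^{-\beta_3}$ outside an event of probability $K\delta^{\beta_3\kappa/2}$. Take $\beta_3=b\beta_2/(2\kappa)$. Outside the two events, (\ref{elem}) shows that the corresponding $w$-th powers differ by at most $K\delta^{b\beta_2/2}$. By (\ref{Lq}) and H\"older's inequality, the two events contribute at most a constant times a positive power of $\delta$ to the expected differences defining $f_w$ and $g_w$. Case (a) gives the H\"older bound for $f_w$, and case (b) gives the bound for $g_w-f_w$.
\end{proof}

\section{Proofs of Theorems \ref{Trec} and \ref{Ttail}}\label{SecProof}

\textbf{Proof of Theorem \ref{Trec}.} Work in $\B_\beta$. The powers of $L_0$ are bounded in the supremum norm, so its eigenvalue $1$ has no nontrivial Jordan block. By Lemma \ref{Lqc}, the Lipschitz function $\ell(x)=\E_x\log|X_1|$ on $\Sp$ therefore has a decomposition
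\[
\ell=\bar\ell+(I-L_0)u,\qquad L_0\bar\ell=\bar\ell,
\]
with real $\bar\ell,u\in\B_\beta$. Extend $\bar\ell$ and $u$ with degree zero, and put $V(x)=\log|x|+u(x)$. The increments of $V(X_n)$ are bounded, and
\begin{equation}\label{drift}
\E_xV(X_n)=V(x)+n\bar\ell(x).
\end{equation}
In particular, $\alpha=\max\bar\ell$.

Suppose that $\alpha\le0$, so that $V(X_n)$ is a supermartingale. Let $\A_n$ be the set of $x\in\X$ with $V(x)=0$ and $\PP_x(V(X_n)=0)=1$. The function $x\mapsto\E_x(V(X_n)-V(x))^2$ is constant on rays, and it is continuous by (\ref{split}). Thus $\A_n$ is compact. A supermartingale which vanishes at times $0$ and $n$ vanishes in between. Hence the sets $\A_n$ decrease, and their intersection is invariant. On this intersection the function $e^{\mathrm iV}$, which has degree $\mathrm i$, equals $1$. By Lemma \ref{Llat} the intersection is empty. Compactness gives $n$ and $\varepsilon>0$ such that
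\[
\E_x(V(X_n)-V(x))^2\ge\varepsilon,\qquad x\in\X.
\]

Put $U=\log\max(V,1)$ and $U(0)=0$. Taylor's formula gives, as $|x|\to\infty$,
\[
\E_xU(X_n)-U(x)\le-\frac{\varepsilon}{2V(x)^2}+O\bigl(V(x)^{-3}\bigr).
\]
By Lemma \ref{Lcoup} and (\ref{crude}), the difference $\E_zU(Z_n)-\E_zU(X_n)$ is bounded by a constant times a negative power of $|z|$. So $P^nU\le U$ outside a finite set. A nonnegative supermartingale converges, whereas $U(z)\to\infty$ as $|z|\to\infty$. Therefore $|Z_{nl}|$ almost surely does not tend to infinity, and some state is visited infinitely often. By Z1 that state is $0$.

Now suppose that $\alpha>0$. For small $\theta\in(0,\eta_1)$ put $W=\alpha-\bar\ell+e^{-\theta V}$ and $W(0)=1$. Where $\bar\ell>\alpha/2$, formula (\ref{drift}) and the boundedness of the increments give
\[
\E_xW(X_1)\le W(x)-\frac{\theta\alpha}4e^{-\theta V(x)}.
\]
The last term has order $|x|^{-\theta}$. By (\ref{onestep}) and the bound $\PP_z(Z_1=0)\le K/|z|$, replacing $X_1$ by $Z_1$ costs $O(|z|^{-\eta_1})$. Thus, for large $r$, we have $PW\le W$ on
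\[
\mathcal O=\{z\in E:|z|>r,\ \bar\ell(z)>\alpha/2\}.
\]
Outside $\mathcal O$ the function $W$ is bounded below by a positive constant. By Z1 it takes arbitrarily small values in $\mathcal O$. Optional stopping shows that, from a suitable state, the chain stays in $\mathcal O$ forever with positive probability. For large $r$, each step from $\mathcal O$ yields at least one unit of final product with conditional probability at least $1/2$, by Z2. The conditional Borel--Cantelli lemma gives $\Phi=\infty$ almost surely on that event. Since all states of $E$ communicate, the theorem follows.\hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{Ttail}.} Take $b$ and $\eta$ from Lemma \ref{Ldiff}, $\eta_1$ from (\ref{onestep}) with $p_0=\kappa+b$, and $d$ from Lemma \ref{Ld}. Choose $0<\varepsilon<\frac12\min(b,\eta,\eta_1)$ so that $\rho^\eta s(\sigma)<1$ in the strip $\Sigma=\{|\sigma-\kappa|<\varepsilon\}$. For $\kappa-\varepsilon<\sigma<\kappa$ put
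\[
F_w(x)=\E_x\Psi^w,\qquad G_w(z)=\E_z\Phi^w.
\]
The Markov property gives $F_w-L_wF_w=f_w$ and $G_w-PG_w=g_w$. We iterate these equations; the remainders vanish by Lemma \ref{Lmom}. The result is
\begin{align}
F_w&=(I-L_w)^{-1}f_w,\label{Fw}\\
G_w&=F_w+\sum_{n\ge0}P^n\bigl[g_w-f_w+(P-L_w)F_w\bigr].\label{Gw}
\end{align}

By Lemmas \ref{Lqc} and \ref{Ldiff} and Theorem \ref{TFred}, formula (\ref{Fw}) continues $F_w$ meromorphically to $\Sigma$, with values in $\B_\eta$. By Lemma \ref{Linv}, its only possible pole on the line $\sigma=\kappa$ is $\kappa$. For real $\theta$ near $\kappa$, the function $f_\theta(x)$ is jointly continuous and strictly positive, so $f_\theta\asymp1$ on $\Sp$. Hence $F_\theta\asymp\sum_nL_\theta^n1$ as $\theta\uparrow\kappa$. By (\ref{green}), the pole at $\kappa$ has order exactly $d+1$. Its leading coefficient
\[
F^*=\lim_{\theta\uparrow\kappa}(\kappa-\theta)^{d+1}F_\theta
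\]
is continuous, nonnegative, of degree $\kappa$, and not identically zero.

Let $\mathcal W$ be the space of functions $u$ on $E$ with finite norm $\sup_z|u(z)|/|z|^{\kappa-\varepsilon}$. By Lemma \ref{Lmom}, $\sum_nP^n$ is a bounded operator on $\mathcal W$. By Lemma \ref{Ldiff}, $g_w-f_w$ is analytic in $\Sigma$ with values in $\mathcal W$. By (\ref{onestep}), $P-L_w$ is an analytic family of bounded operators from $\B_\eta$ to $\mathcal W$. So (\ref{Gw}) continues each $G_w(z)$ meromorphically to $\Sigma$, with no new poles, and
\[
G^*(z):=\lim_{w\to\kappa}(\kappa-w)^{d+1}G_w(z)=F^*(z)+O(|z|^{\kappa-\varepsilon}).
\]
By Z1, $F^*$ is positive at some point of $E$, and then $G^*$ is positive at large multiples of that point. For real $\theta<\kappa$ we have $G_\theta(z)\ge\PP_z(Z_n=z')G_\theta(z')$. Irreducibility now shows that $G^*>0$ on $E$.

Finally, put $B(y)=\E_z[\Phi^{\kappa+1};1\le\Phi\le y]$. For $\operatorname{Re}u>1$,
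\[
\int_0^\infty e^{-ut}B(e^t)\,dt=\frac1u\E_z[\Phi^{\kappa+1-u};\Phi\ge1].
\]
The function $\E_z[\Phi^w;\Phi<1]$ is analytic for $\sigma>0$. Theorem \ref{TDel} therefore gives $B(y)\sim G^*(z)\,y(\log y)^d/d!$. Integration by parts yields
\[
\PP_z(\Phi>y)=(\kappa+1)\int_y^\infty\frac{B(t)}{t^{\kappa+2}}\,dt-\frac{B(y)}{y^{\kappa+1}}
\sim\frac{G^*(z)}{\kappa\,d!}\,y^{-\kappa}(\log y)^d.
\]
This proves the theorem.\hfill$\Box$

\section{Polling systems and piecewise linear chains}\label{SecPoll}

We return to the model of Section \ref{SecModel}.

\begin{theorem}\label{Tpoll}
Let the polling system satisfy P1--P4, let $\alpha$ and $s$ be given by (\ref{point}), and let the busy period start with one customer at any station.
\begin{enumerate}
\item If $\alpha\le0$, the system almost surely empties after finitely many visits. If $\alpha>0$, then $\PP(\Phi=\infty)>0$.
\item If $\alpha<0$ and $s(\kappa)=1$ for some $\kappa\in(0,p)$, then
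\[
\PP(\Phi>y)\sim Cy^{-\kappa}(\log y)^d,\qquad C\in(0,\infty).
\]
Here $d$ is the least nonnegative integer such that $\E_x|X_n|^\kappa=O(n^d)$ for every initial state in (\ref{point}). In particular, for $\theta>0$ we have $\E\Phi^\theta<\infty$ if and only if $\theta<\kappa$.
\item If $\alpha<0$ and there is no such $\kappa$, then $\E\Phi^\theta<\infty$ for all $\theta\in(0,p)$.
\end{enumerate}
\end{theorem}

One difficulty remains. The server may work for a long time on short queues while a distant queue is very long, contrary to F1. We therefore observe the system only in suitable states.

Enlarge $D$ so that $D\ge1$ and $h_j,c\le D$. Let $\Omega\ge1$ be the largest ratio of two weights. For $B\ge m\Omega$ put $M=D(B+D+1)$. A state $(i,x)$, in which the server is about to visit $i$, is called \emph{good} if $x\ne0$ and
\begin{equation}\label{good}
x_k\le Mx_j+Bx_i\qquad\text{for all $j$ and all $k\in N(j)$}.
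\end{equation}
Following paths from $i$, we see that a good state has $|x|\le m(M+B)^mx_i$.

The fluid model preserves each inequality in (\ref{good}). For $j=i$, the routing rule makes it hold after the visit, whatever the new content is. For $j\ne i$ it holds with a margin:
\begin{equation}\label{margin}
(xH)_k\le Mx_j+(B+D)x_i\le M(xH)_j-x_i.
\end{equation}
Thus a visit from a good state leads to a good state whenever the new content is within $x_i/(M+1)$ of $xH$.

\begin{lemma}\label{Lret}
Let $2<q<p$, and let $B$ be large enough. From any state with $n\ge1$ customers the system reaches a good state almost surely. The sum of $|\xi|+\varphi$ over the customers replaced before that time has $L^q$ norm at most $Kn$.
\end{lemma}

\begin{proof}
Call a station heavy if it holds at least $n/m$ customers. Initially there is such a station. Let an \emph{attempt} last until the server is first about to visit a station with at least $n/(m\Omega)$ customers. Heavy stations are not visited during the attempt, so they stay heavy.

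Divide the attempt into rounds. At the start of a round, choose a station $j$ which is not heavy but has a heavy out-neighbour; one exists by strong connectivity. The round ends when $j$ becomes heavy or the attempt ends. There are at most $m$ rounds. By the routing rule, a visit to $j$ ends the attempt. Every customer replaced elsewhere sends at least one customer to $j$ with conditional probability at least a constant $\pi_0>0$, by P1 and the Cauchy--Schwarz inequality.

The last visit of a round replaces fewer than $n$ customers. The number replaced in its other visits is stochastically dominated by the waiting time for $n$ successes in Bernoulli trials with parameter $\pi_0$. Runs of visits to empty stations are almost surely finite, by strong connectivity and uniform tie-breaking. So the attempt ends, and the number $S$ of customers replaced in it satisfies $\PP(S\ge l)\le K^ne^{-l/K}$. The event $\{S\ge l\}$ is determined before the $l$-th replacement. By P1 and Minkowski's inequality, the sum of $|\xi|+\varphi$ over the attempt has $L^p$ norm at most
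\[
K\sum_{l\ge1}\PP(S\ge l)^{1/p}\le Kn,
\]
where $K$ does not depend on $B$.

Let $n'$ be the number of customers after the attempt. The state is good if $n'\le Bn/(m\Omega)$. For large $B$ we therefore have
\[
\E[(n')^q;\text{the state is not good}]\le KB^{q-p}n^q\le2^{-q}n^q.
\]
If the state is not good, begin another attempt with $n'$ in place of $n$. The probability that the first $l$ attempts all fail is at most $2^{-lq}n^q$, and the contribution of the next attempt has $L^q$ norm at most $K2^{-l}n$. Summing over $l$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{Tpoll}.} Fix $q\in(2,p)$, larger than $\kappa$ in part 2 and than $\theta$ in part 3. Take $B$ from Lemma \ref{Lret}. The modes are the stations, and $R_i$ is the routing rule with a fixed order for ties. Let $E$ consist of the good states $(i,z)$ such that, for some $l$, we have $z\in S_l$ and $i$ maximizes $\omega_{lj}z_j$ over $j\in N(l)$. It contains every good state that follows a visit, and all the states $(l,e_l)$. It is invariant under multiplication by positive integers. Let $\X$ be the closure of the set of positive multiples of its points. Let $Z_n$ be the system observed in $E\cup\{0\}$, and $\Delta_n$ the final product obtained between successive observations.

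\emph{Conditions F1--F3.} For distinct $j,k\in N(i)$,
\[
\omega_{ij}(xH)_j-\omega_{ik}(xH)_k=\omega_{ij}x_j-\omega_{ik}x_k+x_i(\omega_{ij}h_j-\omega_{ik}h_k).
\]
By P2, if $x$ is good and $|x|=1$, then $xH$ lies within $\delta$ of a tie with probability at most $K\delta^\beta$, for some $\beta>0$. This gives F2. Almost surely there is no tie. By (\ref{margin}), all nonnegative rational vectors near $xH$ in the span of $S_i$ then have multiples in $E$, with mode $R_i(xH)$. So one fluid step from a good state leads into $\X$. The other parts of F1 have been checked, and F3 is P3.

\emph{Condition Z1.} By P4, with positive probability all customers disappear without offspring. Also with positive probability, the same happens except that the last customer leaves one customer at any prescribed other station. Hence $0$ and every state $(l,e_l)$ are accessible from $E$. Each state of $E$ is accessible in one visit from some $(l,e_l)$.

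\emph{Condition Z2.} Let $Z'$ and $\Delta'$ be the queues and the final product after one visit from $(i,z)\in E$. The Marcinkiewicz--Zygmund inequality gives
\[
\E|Z'-zH|^q+\E|\Delta'-z_ic|^q\le K|z|^{q/2}.
\]
Further visits precede the next observation only if $|Z'-zH|>z_i/(M+1)$. In that case $|Z'|\le K|Z'-zH|$. By Lemma \ref{Lret}, the displayed bound therefore holds for $(Z_1,\Delta_0)$ as well. For large $|z|$, the next mode is $R_i(zH)$ unless $|Z'-zH|>|z|^{3/4}$ or $zH$ lies within $|z|^{3/4}$ of a tie. This gives Z2, with $q$ in place of $p$, after adjusting $D$ and $\beta$.

\emph{Identification of the exponents.} Any fluid state $(i,x)$ with $x_i>0$ is good for some larger value of $B$. Along its trajectory, the queue being served thus always holds at least a fixed fraction of the total. Consider an edge $(j,k)$. Its inequality (\ref{good}), for the original $B$, holds after any visit to $j$. As long as $j$ is not visited, each visit decreases $x_k-Mx_j$ by at least the content of the queue served. These contents are bounded below, because $j$ keeps what it received in the first visit. So all the inequalities hold after a bounded number of visits, and one visit later the chain is in $\X$.

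Consequently the exponents (\ref{point}) are at most those in (\ref{unif}). For $\alpha$, equality follows from (\ref{drift}). For $s(\theta)$, it follows because $L_\theta$ has an eigenvalue of modulus $s(\theta)$, by Lemma \ref{Lqc}. Lemma \ref{Ld} identifies $d$ in the same way. Theorems \ref{Trec} and \ref{Ttail} and Lemma \ref{Lmom} now give the three assertions.\hfill$\Box$

\medskip
As for cyclic routing \cite[Corollary 1.1]{MMPP08}, one overloaded set of regimes forces a positive root of $s=1$ when $\alpha<0$. Choose a vector $h$ from the support at each station, and suppose that the matrix with these rows has Perron root greater than one. Let $v>0$ be its right Perron eigenvector. With probability bounded below, a fluid step from $\X$ multiplies $\sum_jx_jv_j$ by at least a fixed factor greater than one. Hence $s(\theta)\to\infty$. In Example \ref{Ex1}, where $p$ is arbitrary, part 2 of Theorem \ref{Tpoll} then applies.

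We finish by showing that the logarithm cannot be omitted.

\begin{theorem}\label{Tlog}
There is a polling system with three stations, greedy routing, exhaustive service, unit service times and Poisson arrivals with regenerated rates, which satisfies P1--P4 for every $p>2$ and has $\alpha<0$, $\kappa\in(1/2,1)$ and $d\ge1$.
\end{theorem}

\begin{proof}
Number the stations modulo $3$. There is no feedback. During a visit to $i$ nobody arrives at $i$, and the arrival rates at the other stations are
\[
h_{i+1}=(1+\zeta)(1-b),\qquad h_{i-1}=(1+\zeta)b.
\]
Here $\zeta$ is uniform on $[\delta-0.01,\delta+0.01]$. The variable $b$ is independent of $\zeta$, and equals $10^{-4}$ with probability $\varepsilon$ and $1/4$ otherwise. Conditions P1--P4 hold for all $\delta\in(0,0.01)$ and $\varepsilon\in[0,1]$.

\emph{The fluid model.} After a visit, two queues are nonempty. Let $q\in[1/2,1]$ be the share of the one to be served next. Give the state orientation $+$ or $-$ according as the server has just moved from $i$ to $i+1$ or to $i-1$, and include the orientation in the mode. Section \ref{SecFluid} applies to these states. A visit multiplies the total content by $1+q\zeta$. The new arrivals then make up the share
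\[
u=\frac{q(1+\zeta)}{1+q\zeta},\qquad|u-q|\le0.01.
\]
Orientation $+$ is always preserved, and the next share is $1-bu\ge3/4$. Apart from ties, orientation $-$ is preserved exactly when $(1-b)u<1/2$, and the next share is then $1-(1-b)u$. Two facts follow.

(i) If $\varepsilon=0$, the states of orientation $-$ with $q\le0.64$ form an invariant set.

(ii) Orientation $-$ changes to $+$ whenever $b=10^{-4}$ and $\zeta\ge10^{-3}$. This has probability at least $0.45\varepsilon$.

\emph{Choice of $\delta$.} Put $\psi(q)=\E\sqrt{1+q\zeta}$. By continuity, we can choose $\delta\in(0,0.01)$ with $\psi(0.7)=1$. As $\psi$ is strictly concave and $\psi(0)=1$, we have $\psi>1$ on $[0.5,0.64]$ and $\psi<1$ on $[0.75,1]$. For $|t|\le0.02$,
\[
\sqrt{1+t}\ge1+t/2-0.13t^2,\qquad\log(1+t)\le t-0.48t^2.
\]
The first inequality gives $\delta\le0.182\,\E\zeta^2$. The second then gives
\[
\E\log(1+q\zeta)\le q(0.182-0.24)\E\zeta^2<0,\qquad 1/2\le q\le1.
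\]
Hence $\alpha<0$ for every $\varepsilon$.

\emph{Choice of $\varepsilon$.} The operator $L_\theta$ is block triangular with respect to the orientation, and is norm continuous in $(\theta,\varepsilon)$. Denote its diagonal blocks by $L^\pm_\theta$ and their spectral radii by $r_\pm(\theta,\varepsilon)$, so that $s=\max(r_+,r_-)$. Lemma \ref{Lqc} applies to the $+$ states on their own. Thus $r_+$ is the modulus of an isolated eigenvalue, and so is continuous. It is log-convex in $\theta$, with $r_+(1/2,\varepsilon)<1<r_+(1,\varepsilon)$. The positive root $\kappa_\varepsilon\in(1/2,1)$ of $r_+=1$ is therefore continuous in $\varepsilon$.

The function $r(\varepsilon)=r_-(\kappa_\varepsilon,\varepsilon)$ is upper semicontinuous. Whenever $r(\varepsilon)\ge1$, it equals $s(\kappa_\varepsilon)$, and by Lemma \ref{Lqc} it is the modulus of an isolated eigenvalue of $L^-_{\kappa_\varepsilon}$. Fact (i) and Jensen's inequality give $r(0)>1$. For $\varepsilon=1$, fact (ii) bounds the eigenvalues of this block by $0.55\cdot1.02$, so $r(1)<1$.

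Let $\varepsilon$ be the largest point with $r(\varepsilon)\ge1$. An isolated eigenvalue of modulus greater than one would persist under a small increase of $\varepsilon$. Hence $r(\varepsilon)=1$ and $\varepsilon>0$. With $\kappa=\kappa_\varepsilon$, both blocks have spectral radius one, and $s(\kappa)=1$.

\emph{Growth of the $\kappa$-th moment.} By submultiplicativity, $\sup(L^+_\kappa)^n1\ge1$ for all $n$. All $+$ states at a given station follow the same route. Lemma \ref{Lcon} and rotational symmetry therefore give $(L_\kappa^+)^n1\ge1/K$ at every $+$ state of norm one. An eigenfunction of $L^-_\kappa$ with eigenvalue of modulus one gives a $-$ state $x$ with $(L^-_\kappa)^l1(x)\ge1/K$ for all $l$. Decomposing according to the time at which the orientation changes, and using (ii), we obtain
\[
\E_x|X_n|^\kappa\ge\frac{\varepsilon}{K}\sum_{l<n}(L^-_\kappa)^l1(x)\ge\frac{\varepsilon n}{K^2}.
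\]
Thus $d\ge1$.
\end{proof}

\textbf{Concluding remarks.} Under P1--P4, Theorem \ref{Tpoll} answers the question about greedy and local greedy routing raised in \cite{MMPP08}, including the boundary cases $\alpha=0$ and $\theta=\kappa$. Theorem \ref{Tlog} shows that the pure power law of \cite{V09} does not always survive state-dependent routing. In that example the fluid can grow equally efficiently along two routes, and can pass from the first to the second at any intermediate size.

When the server has a choice of route, P2 excludes environments with finitely many regimes. It also excludes case (b) of Example \ref{Ex1} when two of the weighted arrival rates coincide. There the fluctuations of the queues may decide the route even when the queues are long, and we have no result. Unbounded conditional means and positive switchover times are not treated either.

\end{document}
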